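# Optimal Penetration without Enumerating the Ray Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal penetration is a line of minimum weighted length through a target region of a weighted subdivision. The known algorithms examine every cell of the ray space. An $N\times N$ image has up to $\Theta(N^4)$ such cells, and an $N\times N\times N$ image has up to $\Theta(N^8)$. We show that far less work suffices when the weights are bounded.

For an image on the unit square, a randomized algorithm achieves additive error $\varepsilon\ge N^{-O(1)}$ in $O(N^{1+\delta}/\varepsilon^2)$ time, for any fixed $\delta>0$. The method extends to polygonal subdivisions with polynomially bounded coordinates. Suppose further that the target lies in the central part of the image and the weights carry independent Gaussian noise of deviation $\sigma\in[1/N,1]$. Then the *exact* optimum is found in expected $O(N^{2+\delta}/\sigma^2)$ time, which is almost linear for constant $\sigma$. Under the Strong Exponential Time Hypothesis, both exponents are optimal, for $\varepsilon\ge1/N$ and $\sigma\ge N^{-1/2}$ respectively. For 3-D images with a box as target, the corresponding upper bounds are $O(N^{3+\delta}/\varepsilon^4)$ and $O(N^{5+\delta}/\sigma^4)$.

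## 1 Introduction

Let $R$ be a subdivision of the unit square or cube into polygonal or polyhedral regions $R_i$ with weights $w_i$. One connected region $T$ is the *target*. The target and the space outside $R$ have weight zero. A *penetration* is a line $L$ that meets the interior of $T$ and meets the region boundaries in finitely many points. Its cost is

$$S(L)=\sum_i w_i\cdot\mathrm{length}(L\cap R_i).$$

The function $S$ is continuous at every penetration, and we write OPT for its infimum. Computing OPT is problem P2 of Chen, Daescu, Hu, Wu and Xu [9], who posed it as a model for choosing the direction of a radiation beam.

In that application the data come from a scanner. We call $R$ an *image* if it is a grid of $N^d$ equal pixels or voxels, $d=2,3$, and $T$ is a union of these. A *noisy image* has its target inside $[1/4,3/4]^d$, and every other pixel $p$ has weight $\mu_p+\sigma\xi_p$. Here the $\mu_p\in[0,1]$ are arbitrary and the $\xi_p$ are independent standard Gaussians. This is the model of smoothed analysis [19]. Negative weights cause no difficulty for our algorithms.

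The method of [9] divides the ray space into $O(n^{2(d-1)})$ cells, where $n$ is the number of vertices, and optimizes over each cell. Later work studied the optimization within a cell [8, 10]. Vigneron [20] gave an approximation scheme with relative error for arbitrary positive weights. All these methods work through an arrangement in the ray space. An image has $\Theta(N^4)$ cells in 2-D [17], and hence, by taking two projections, at least order $N^8$ in 3-D. Fast discrete Radon transforms [7] compute $O(N^2)$ approximate line sums in $O(N^2\log N)$ time, and related methods detect segments in Gaussian noise [3]. They do not determine OPT, since moving a line by half a pixel can change $S$ by a constant.

We prove four theorems. Throughout, $\delta>0$ is an arbitrary constant. The algorithms are randomized and fail with probability at most any prescribed inverse polynomial.

**Theorem 1** *Let $R$ be a subdivision of the unit square with weights in $[-1,1]$ and $n$ vertices whose coordinates are multiples of $1/U$. Suppose no horizontal or vertical line crosses more than $N$ edges. For $0<\varepsilon<1/2$, a penetration of cost at most $\mathrm{OPT}+\varepsilon$ can be found in time*

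$$O\big(n\log(U/\varepsilon)+(U/\varepsilon)^{\delta}\,N/\varepsilon^2\big).$$

*For an image given as an array, together with the convex hull of $T$, the first term can be omitted.*

For an image the time is therefore sublinear until $\varepsilon$ approaches $N^{-1/2}$. That is also the scale at which noise separates the best lines from the others.

**Theorem 2** *For a noisy $N\times N$ image with $1/N\le\sigma\le1$, OPT can be computed exactly in expected $O(N^{2+\delta}/\sigma^2)$ time. An optimal line is returned if one exists.*

**Theorem 3** *Consider an $N\times N\times N$ image whose target is an axis-parallel box. If the weights lie in $[-1,1]$ and $N^{-2}\le\varepsilon<1/2$, a penetration of cost at most $\mathrm{OPT}+\varepsilon$ can be found in $O(N^{3+\delta}/\varepsilon^4)$ time. If instead the image is noisy with $1/N\le\sigma\le1$, OPT can be computed exactly in expected $O(N^{5+\delta}/\sigma^4)$ time.*

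The Strong Exponential Time Hypothesis (SETH) [16], in its randomized form, states that no single $\delta>0$ allows $k$-SAT on $\nu$ variables to be solved in $O(2^{(1-\delta)\nu})$ time for every $k$.

**Theorem 4** *Assume SETH, and consider $N\times N$ images.*

*(a) For fixed $0<\alpha\le1$ and $\varepsilon=N^{-\alpha}$, OPT cannot be estimated within $\varepsilon$ in $O((N/\varepsilon^2)^{1-\delta})$ time, even if all weights outside $T$ lie in $[1/20,1]$.*

*(b) For fixed $0\le\beta\le1/2$ and $\sigma=N^{-\beta}$, the optimum of a noisy image cannot be estimated within $1/N$ in expected $O((N^2/\sigma^2)^{1-\delta})$ time.*

Taking $\alpha=1$ shows that, under SETH, exact solution needs $N^{3-o(1)}$ time in the worst case. So the noise in Theorem 2 cannot be dispensed with. We do not close the worst-case gap between $N^3$ and $N^4$, and we do not claim that Theorem 3 is tight.

We count real-RAM operations. The exact algorithms also take roots of polynomials of bounded degree. The approximation algorithms tolerate rounding to logarithmically many bits, so they also run on the word RAM, which is the model of Theorem 4.

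The proofs use several known ideas: the smoothing property of the Radon transform [18], adaptive approximation in Sobolev spaces [6], merging of slabs [7], multilevel Monte Carlo estimation [14, 15], and isolation of the optimum by noise [5]. The point that connects them is the following. The line averages over a vertical slab can be described within $\varepsilon$ by about $N/\varepsilon^2$ numbers, *whatever the width of the slab*. This dependence on $\varepsilon$ is the one at which multilevel sampling loses only logarithmic factors.

## 2 The 2-D Case

We consider the family $\mathcal L$ of lines $y=a+bx$ with $-1\le b<1$, and in this section OPT refers to that family. Steeper lines are handled by exchanging the axes. We first approximate the costs of all thin beams at once, and then pass from beams to lines.

### 2.1 Averages over a Slab

Let $w(x,y)\in[-1,1]$ be the weight function. For almost every $x$, the *column* $w(x,\cdot)$ is a step function with at most $N$ jumps. Fix a beam width $\eta\in(0,1)$, and put

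$$f(x,y)=\frac1\eta\int_0^\eta w(x,y+s)\,ds,\qquad \Lambda=2+\log\frac{N}{\varepsilon\eta}.$$

Each column of $f$ is bounded by 1, is supported in $[-1,1]$, is $(2/\eta)$-Lipschitz, and has total variation at most $2N$. All accuracies $\theta$ below lie between $2^{-O(\Lambda)}$ and 1.

For an interval $I=[x_0,x_0+\ell]\subseteq[0,1]$, the *$I$-coordinates* of a line are $(u,v)=(a+bx_0,\ell b)$. In these coordinates $\mathcal L$ is the strip $-\ell\le v<\ell$. The average of $f$ along the line over $I$ is

$$F_I(u,v)=\int_0^1 f(x_0+\ell t,\,u+vt)\,dt.$$

This function is defined on the whole plane and is $(2/\eta)$-Lipschitz in each coordinate.

**Lemma 1** *For every $I$, $\iint_{\mathbb R^2}|\nabla F_I|^2\,du\,dv=O(N\Lambda)$.*

*Proof.* Let $g_t=f(x_0+\ell t,\cdot)$. The Fourier transform of $\partial_uF_I$ with respect to $u$ is

$$2\pi i\omega\int_0^1\hat g_t(\omega)e^{2\pi i\omega vt}\,dt.$$

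For $\partial_vF_I$ the integrand has an extra factor $t$. Apply Plancherel's theorem in $u$, and then in the variable $\omega v$. This gives

$$\iint|\nabla F_I|^2=\int_0^1(1+t^2)\Big(4\pi^2\int|\omega||\hat g_t(\omega)|^2d\omega\Big)dt.$$

The expression in parentheses equals $\int_{\mathbb R}h^{-2}\|g_t(\cdot+h)-g_t\|_2^2\,dh$. The squared norm is at most 8. It is also at most the product of the $L^\infty$ and $L^1$ norms, hence at most $\min(2,2|h|/\eta)\cdot2N|h|$. Integrating separately over $|h|\le\eta$, $\eta\le|h|\le1$ and $|h|\ge1$ gives $O(N\log(2/\eta))$. ∎

**Lemma 2** *The number of dyadic squares of side at most 8 on which $F_I$ oscillates by more than $\theta$ is $O(N\Lambda^4/\theta^2)$.*

*Proof.* On a square of side at most $\theta\eta/16$ the oscillation is at most $\theta/4$. So only $O(\Lambda)$ sizes matter.

Let $E(Q)=\iint_Q|\nabla F_I|^2$. Poincaré's inequality is scale invariant in the plane. It shows that the means of $F_I$ over $Q$ and over a quadrant of $Q$ differ by $O(\sqrt{E(Q)})$. Descending from $Q$ to a square of side about $\theta\eta/16$, we see that every value of $F_I$ on $Q$ is within $O(\Lambda\sqrt{E(Q)})+\theta/4$ of the mean over $Q$.

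An oscillation above $\theta$ therefore forces $E(Q)=\Omega(\theta^2/\Lambda^2)$. By Lemma 1, there are $O(N\Lambda^3/\theta^2)$ such squares of each size. ∎

### 2.2 Sketches

A *sketch in $I$-coordinates* is a quadtree of depth $O(\Lambda)$ on $[-4,4)^2$, with a number stored at each leaf. The root is always split. The sketch represents a piecewise constant function that is zero outside the root square. It is a *$\theta$-sketch* of a function if it is within $\theta$ of that function on all of $\mathcal L$. Note that, for $J\subseteq I$, the function $F_J$ vanishes on the lines of $\mathcal L$ outside the root square.

A linear combination of sketches in the same coordinates is computed in time linear in their total size. We take the union of the trees and push the values down to its leaves. The next lemma changes coordinates. With $K=1$, it compresses a sketch.

**Lemma 3** *Let $J$ be one of $K\ge1$ equal parts of $I$. A $\theta$-sketch of $F_J$ in $J$-coordinates can be converted into a $4\theta$-sketch of $F_J$ in $I$-coordinates of size $O(KN\Lambda^4/\theta^2)$. The time is $O(\Lambda)$ per input and output node.*

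*Proof.* At each node of the given tree, store the minimum and maximum of the sketch over the lines of $\mathcal L$ in that square. The change from $I$- to $J$-coordinates is $(u,v)\mapsto(u+iv/K,\,v/K)$ for some $0\le i<K$. So a dyadic square $Q$ of side $s$ in $I$-coordinates is mapped into a $2\times2$ block $B$ of dyadic squares of side $2s$.

Build the new tree from the top down. Split a square $Q$ that meets $\mathcal L$ if the given sketch varies by more than $3\theta$ on $B\cap\mathcal L$. Otherwise store one of those values at $Q$. The error is then at most $4\theta$.

If $Q$ is split, then $F_J$ oscillates by more than $\theta$ on $B$. The four squares of $B$ share a corner, so $F_J$ oscillates by more than $\theta/2$ on one of them. Charge $Q$ to that square. The image of $Q$ has area $s^2/K$, so each square is charged $O(K)$ times. Now apply Lemma 2. ∎

### 2.3 Computing a Sketch

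**Lemma 4** *Suppose a column of $w$ can be obtained in $N\Lambda^{O(1)}$ time. For every constant $c$, an $\varepsilon$-sketch of $F_{[0,1]}$ can be computed, with probability at least $1-2^{-c\Lambda}$, in time*

$$(N/\varepsilon^2)\cdot2^{O(\sqrt{\Lambda\log\Lambda})}.$$

*Proof.* We describe a procedure Sketch$(I,\theta)$ that returns a $\theta$-sketch of $F_I$. Each level of the recursion divides the slab width by $K=2^{10+\lceil\sqrt{\Lambda\log\Lambda}\rceil}$ and divides the accuracy by at most 32. We stop at the least depth $h$ with $K^{-h}\le32^{-h}\varepsilon\eta/8$. Thus $h=O(\Lambda/\log K)$. Below, $C$ is a large constant.

*At depth $h$.* Here $|I|\le\theta\eta/8$. So on $\mathcal L$, the value $F_I(u,v)$ is within $\theta/4$ of the mean $\varphi(u)$ of $f(x,u)$ over $x\in I$. Let $\tilde\varphi$ be the average of $\lceil C\Lambda/\theta^2\rceil$ columns of $f$ chosen uniformly from $I$. Both functions are $(2/\eta)$-Lipschitz. Hoeffding's inequality on a grid of $2^{O(\Lambda)}$ values of $u$ gives $|\tilde\varphi-\varphi|\le\theta/4$ everywhere, except with probability $2^{-\Omega(C\Lambda)}$.

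The function $\tilde\varphi$ is piecewise linear, with $O(N\Lambda/\theta^2)$ pieces and total variation at most $2N$. Split each square that meets $\mathcal L$ and on which $\tilde\varphi(u)$ oscillates by more than $\theta/2$. Such a square has side greater than $|I|$, so only two rows of squares of its size meet $\mathcal L$. Hence $O(N/\theta)$ squares of each size are split. We obtain a $\theta$-sketch in $N\Lambda^{O(1)}/\theta^2$ time.

*At smaller depths.* Cut $I$ into $K$ equal parts $J$, so that $F_I$ is the average of the $F_J$. Put $\theta_i=2^i\theta/8$, and let $q=O(\Lambda)$ be the first index with $\theta_q\ge1$. For $i<q$, let $A_{J,i}$ be the result of applying Lemma 3 to Sketch$(J,\theta_i/4)$. Let $A_{J,q}=0$.

For the analysis, regard all the $A_{J,i}$ as generated in advance. The algorithm computes one only when it is first needed. Suppose all of them are correct, so that $|A_{J,i}-F_J|\le\theta_i$ on $\mathcal L$. Then $F_I$ is within $\theta/8$ of

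$$\frac1K\sum_JA_{J,0}=\sum_{i<q}\ \frac1K\sum_J\big(A_{J,i}-A_{J,i+1}\big).$$

The terms of the $i$-th inner average are bounded by $3\theta_i$. Replace that average by an average over $m_i=\lceil C4^i\Lambda^3\rceil$ parts $J$, chosen independently and uniformly. For a fixed line, Hoeffding's inequality bounds the resulting error by $\theta/(8q)$, except with probability $2^{-\Omega(C\Lambda)}$. All the sketches are constant on the squares of one grid of size $2^{O(\Lambda)}$. A union bound therefore covers every line of $\mathcal L$ and every $i$.

The sum of the sampled averages is thus a $(\theta/4)$-sketch of $F_I$. Compress it by Lemma 3 with $K=1$, and return the result.

*Failure probability.* The full recursion tree, including the calls that are never executed, has $O((Kq)^h)=2^{O(\Lambda)}$ nodes, where $q$ is taken at its largest. For large $C$, all of them succeed with probability at least $1-2^{-c\Lambda}$. A run that exceeds the time bound is aborted.

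*Time.* Let $\tau_jN/\theta^2$ bound the cost of a call with $j$ levels below it. We compute $A_{J,i}$ for at most $2m_i$ parts $J$, each at cost

$$O\big((\tau_{j-1}+K\Lambda^{O(1)})\,N/(4^i\theta^2)\big).$$

The factors $4^i$ cancel, so $\tau_j\le\Lambda^{O(1)}(\tau_{j-1}+K)$. Since $\tau_0=\Lambda^{O(1)}$, we get $\tau_h\le K\Lambda^{O(h)}=2^{O(\sqrt{\Lambda\log\Lambda})}$. ∎

### 2.4 From a Sketch to a Penetration

The *beam* of $(a,b)$ consists of the lines $(a+s,b)$ with $0\le s\le\eta$. The mean of $S$ over this beam is $\sqrt{1+b^2}\,F_{[0,1]}(a,b)$. Call $(a,b)$ *safe* if every line of its beam meets the interior of $T$. The mean over a safe beam is at least OPT. The next lemma gives a converse.

**Lemma 5** *There is an $\eta=(\varepsilon/U)^{O(1)}$ with the following property. Every penetration $L\in\mathcal L$, after an arbitrarily small perturbation, has a safe beam whose lines all cross the same edges as $L$ and have cost within $\varepsilon$ of $S(L)$.*

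*Proof.* Divide every edge into $\lceil Cn/\varepsilon\rceil$ equal pieces, noting that $n=O(U^2)$. Perturb $L$ so that it avoids the endpoints of all pieces and has $|b|<1$. Consider the lines with $|b|<1$ that have each endpoint on the same side as $L$ does. They cross the same pieces as $L$, in the same directions. So they meet the interior of $T$, and for large $C$ their costs are within $\varepsilon$ of $S(L)$.

These lines form a nonempty open convex polygon of diameter $O(1)$ in the $(a,b)$-plane. Its defining inequalities have integer coefficients of size $(U/\varepsilon)^{O(1)}$. Its area is therefore at least $(\varepsilon/U)^{O(1)}$, and so is the radius of its largest inscribed disk. ∎

*Proof of Theorem 1.* Take $\eta<1/(4U^2)$ as in Lemma 5, so that $\Lambda=\Theta(\log(U/\varepsilon))$. A segment tree, built in $O(n\log n)$ time, supplies the columns. For an image they are read directly. Apply Lemma 4, and refine the leaves to side at most $\varepsilon$. This adds $O(\varepsilon^{-2})$ leaves.

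Let $a_-(b)$ and $a_+(b)$ be the minimum and maximum of $y-bx$ over $T$. Each is evaluated in logarithmic time from the convex hull of $T$. The unsafe points form the two convex sets $\{a\le a_-(b)\}$ and $\{a\ge a_+(b)-\eta\}$. These sets are $\Omega(\eta)$ apart, because $a_+-a_-\ge\mathrm{area}(T)\ge1/(2U^2)$. So a closed leaf square contains a safe point unless all four corners lie in the same one of the two sets. We find such a point at a corner, or by $O(\Lambda)$ bisection steps between two corners.

For each leaf with a safe point $(a,b)$, $|b|\le1$, define its *estimate* as $\sqrt{1+b^2}$ times its stored value. This is within $O(\varepsilon)$ of the mean cost of every safe beam in the leaf. By Lemma 5, the leaf with the least estimate yields a safe beam of mean cost $\mathrm{OPT}+O(\varepsilon)$.

By Markov's inequality, at least half the lines of this beam have cost $\mathrm{OPT}+O(\varepsilon)$. Draw $O(\Lambda)$ of them, evaluate each in $O(n)$ time ($O(N)$ for an image), and keep the best. Rescaling $\varepsilon$ by a constant completes the proof. ∎

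### 2.5 The Exact Optimum of a Noisy Image

We state the next lemma for both dimensions. Consider the lines $x\mapsto(x,a+bx)$ with $a\in\mathbb R^{d-1}$ and $b\in[-1,1)^{d-1}$, and let OPT refer to this family. A *window* is a cell of the grid of side $1/N$ in $(a,b)$-space. Let $X_W$ be the infimum of $S$ over the penetrations in a window $W$.

**Lemma 6** *For a noisy image and $\Delta=O(\sigma/(\sqrt N\log N))$, the expected number of windows with $X_W\le\mathrm{OPT}+\Delta$ is $O(1)$.*

*Proof.* Fix $W$, and let $V$ be the set of pixels outside $T$ that are met by lines of $W$. Then $|V|=O(N)$. Since $T\subseteq[1/4,3/4]^d$, each penetration in $W$ has length at least $1/2$ in $V$.

A line at parameter distance at least $\rho/N$ from $W$ stays within $O(1/N)$ of the lines of $W$ only over a length $O(1/\rho)$. Choose a constant $\rho$ so that these *far* lines have length at most $1/4$ in $V$.

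Let $O_W$ be the event that $X_W$ is strictly less than the infimum of $S$ over the far penetrations. This event holds for only $O(1)$ windows at a time, so $\sum_W\Pr[O_W]=O(1)$.

Suppose $X_W\le\mathrm{OPT}+\Delta$, and lower every weight in $V$ by $8\Delta$. Then $X_W$ falls to at most $\mathrm{OPT}-3\Delta$, while far penetrations still cost at least $\mathrm{OPT}-2\Delta$. Thus $\xi-z\in O_W$, where $z=(8\Delta/\sigma)\mathbf 1_V$ and $\|z\|=O(1/\log N)$.

The density of $\xi-z$ at a point $\zeta$ is at most $e^{-\langle z,\zeta\rangle}$ times the density of $\xi$. Hence

$$\Pr[X_W\le\mathrm{OPT}+\Delta]\le e^2\Pr[O_W]+\Pr[-\langle z,\xi-z\rangle>2]\le e^2\Pr[O_W]+e^{-\Omega(\log^2N)}.$$

Sum this over the $O(N^{2(d-1)})$ windows that contain penetrations. ∎

**Observation 1** *For a 2-D image, $X_W$ can be computed exactly in $O(N^2\log N)$ time.*

Indeed, apply the method of [9] inside $W$. Only $O(N)$ vertices matter, and their dual lines cut $W$ into $O(N^2)$ cells. A line crosses a vertical edge at a fixed abscissa, and a horizontal edge of height $y$ at abscissa $(y-a)/b$. So on each cell

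$$S=\sqrt{1+b^2}\,\big(c_1+(c_2+c_3a)/b\big).$$

The three coefficients, and the number of target pixels met, are updated in $O(1)$ time between adjacent cells. After triangulating the cells, each minimization is an algebraic problem of constant size.

*Proof of Theorem 2.* Put $\varepsilon=\sigma/(\sqrt N\log N)$. With probability $1-e^{-\Omega(\log^2N)}$, all weights are at most $\log N$ in absolute value. If they are not, solve every window.

Otherwise scale the weights, and compute the leaf estimates of Section 2.4 with error $O(\varepsilon)$ in the original units. Refine the leaves to side at most $1/N$ as well. This takes $O(N^{2+\delta}/\sigma^2)$ time. Mark the leaves whose estimates are within $C\varepsilon$ of the least estimate. Apply Observation 1 to every window within distance $C/N$ of a marked leaf, and return the best result.

Let $L$ be any penetration of cost at most $\mathrm{OPT}+\varepsilon$. For large $C$, the beam given by Lemma 5 belongs to a marked leaf. Its lines visit the same pixels as the perturbed $L$, over an $x$-range of length at least $1/2$. So their parameters are within $O(1/N)$ of those of $L$, and the window of $L$ is solved. The answer is therefore exact.

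Conversely, each marked leaf is within $O(1/N)$ of a penetration of cost $\mathrm{OPT}+O(\varepsilon)$. By Lemma 6, the expected number of windows solved is $O(1)$. Runs with an incorrect sketch contribute negligibly to this expectation. ∎

## 3 The 3-D Case

Because the planar algorithm is sublinear, we can afford to run it in many planes. By permuting the axes, it suffices to consider lines $y=a+bx$, $z=c+ex$ with $|b|,|e|\le1$. Put $\gamma=1/(16N\lceil1/\varepsilon\rceil)$.

**Lemma 7** *Let the weights lie in $[-1,1]$, let $T$ be an axis-parallel box, and let $\varepsilon\ge N^{-2}$. For each penetration $(a,b,c,e)$ there are multiples $a',b'$ of $\gamma$, within $O(1/N)$ of $a,b$ and with $0<|b'|\le1$, such that $(a',b',c,e)$ is a penetration whose cost differs by $O(\varepsilon)$.*

*Proof.* Suppose first that $|b|<1/(4N)$. Then the projection $y=a+bx$ crosses at most one grid line $y=k/N$ for $0<x<1$. Turn it about that crossing until its slope has absolute value $1/(4N)$, keeping the sign. If there is no crossing, replace it by a line of slope $1/(4N)$ in the same row. The same voxels are visited at the same abscissas, so the cost changes by $O(N^{-2})$.

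Now round $b$ towards zero to a multiple $b'$ of $\gamma$. We can choose $a'$ so that the projection moves upward by at most $3\gamma$ throughout $[0,1]$, or so that it moves downward by at most $3\gamma$. One of the two choices still meets the interior of $T$, whose thickness is at least $1/N>6\gamma$.

The visited voxel changes only where the projection is within $3\gamma$ of a grid line. Those abscissas have measure at most $(|b|N+2)\cdot6\gamma/|b|=O(\varepsilon)$. ∎

*Proof of Theorem 3.* Consider the $O(N^2/\varepsilon^2)$ planes $y=a'+b'x$ of Lemma 7 that meet the interior of $T$. In the coordinates $(x,z)$, each section is a rectilinear grid with $N$ rows, $O(N)$ columns and a rectangular target. Its vertices have a common denominator of size $N^{O(1)}$, and a column is read in $O(N)$ time.

Apply Section 2.4 to each section, with length factor $\sqrt{1+b'^2+e^2}$. The total time is $O(N^{3+\delta}/\varepsilon^4)$, and Lemma 7 gives the first claim.

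For a noisy image, choose $\varepsilon$ and scale the weights as in Theorem 2. Compute the estimates in all the planes, and mark the leaves within $C\varepsilon$ of the overall least estimate. This takes $O(N^{5+\delta}/\sigma^4)$ time. By Lemmas 7 and 5, every penetration of cost at most $\mathrm{OPT}+\varepsilon$ is within $O(1/N)$ of a marked leaf. By Lemma 6, the expected number of windows that close to a marked leaf is $O(1)$.

It remains to solve one window. Its lines meet $O(N)$ voxel faces, and the lines crossing one face form a semialgebraic set of constant complexity in $\mathbb R^4$. We use the point-location tree of [1, Section 4.1]. For $m$ such sets it is built in expected $O(m^{4+\delta})$ time. Its leaves cover $\mathbb R^4$ up to a nowhere dense set. Each leaf is defined by $O(\log m)$ inequalities of bounded degree and is crossed by the boundaries of $O(1)$ of the sets.

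Split each leaf along those boundaries. On each resulting open piece, the set of faces crossed is fixed, and

$$S=\sqrt{1+b^2+e^2}\,\big(c_1+(c_2+c_3a)/b+(c_4+c_5c)/e\big).$$

Tracing one line of the piece in $O(N)$ time gives the coefficients and shows whether $T$ is met. The infimum over the piece takes $(\log N)^{O(1)}$ operations by real quantifier elimination in fixed dimension [4]. The window is thus solved in expected $O(N^{5+\delta})$ time. ∎

## 4 Lower Bounds

A line crosses consecutive horizontal grid lines at abscissas in arithmetic progression. The link between lines and progressions underlies the reductions of Gajentaan and Overmars [13] and of Fischer [11]. The hypotheses used there have since been refuted [2, 12], so we reduce directly from satisfiability.

For a vector $u$, write $u(s)=\sum_iu_is^i$.

**Lemma 8** *Fix $D$, and let $p$ be a prime larger than every product of $D$ of the first $Dr$ primes. For $u,v\in\mathbb F_p^r$, let $z_j$ be the coefficient vector of $u(s)+s^jv(s)$. Every polynomial $\Psi(u,v)$ of degree at most $D$ can be written as $\sum_{0\le j<2^D}\Psi_j(z_j)$. The polynomials $\Psi_j$ can be computed in time polynomial in $r$ and $\log p$.*

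*Proof.* Split the first $Dr$ primes into sets $S_1,\dots,S_D$ of size $r$. Consider a monomial of degree $t\le D$. By interpolation, its $i$-th factor is a linear combination of the values $u(s)$, or of the values $v(s)$, for $s\in S_i$. So it suffices to express the products

$$\pi_E=\prod_{i\notin E}u(s_i)\prod_{i\in E}v(s_i),\qquad E\subseteq\{1,\dots,t\},\quad s_i\in S_i.$$

We have

$$\prod_{i=1}^tz_j(s_i)=\sum_E\Big(\prod_{i\in E}s_i\Big)^j\pi_E.$$

The $2^t$ products $\prod_{i\in E}s_i$ are distinct modulo $p$. So the equations for $0\le j<2^t$ form an invertible Vandermonde system in the $\pi_E$. ∎

*Proof of Theorem 4.* Take a $k$-CNF formula on $\nu$ variables, and put $m=\lceil2/\delta\rceil$. Let $r$ be the largest integer with $(m+1)r\le\alpha r'$, where $r'=\nu-2mr$.

*From the formula to progressions.* Encode $2mr$ of the variables by vectors $u,v\in\{0,\dots,2^m-1\}^r$. Put $X=2^{m+1}$, $A=u(X)$ and $B=v(X)$, and call numbers of this form *valid*. There are no carries, so the base-$X$ digits of $A+X^jB$ form the vector $z_j$.

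Let $D=k2^m$. Choose a prime $p=\nu^{O(1)}$ that satisfies Lemma 8 and exceeds both $X$ and the number of clauses. Once the other $r'$ variables are assigned, the number of violated clauses is a polynomial $\Psi(u,v)$ over $\mathbb F_p$ of degree at most $D$. For $0\le j<2^D$, put

$$P=\prod_j(1+X^j),\qquad t_j=\frac{PX^j}{1+X^j},\qquad M=PX^r.$$

Here $P\ge10$ is a constant. For every assignment to the $r'$ variables, and every tuple of residues $\rho_j$ with sum zero, define an *instance* $Z_0,\dots,Z_P\subseteq\{0,\dots,M-1\}$:

- $Z_0$ and $Z_P$ consist of the valid numbers multiplied by $P$.
- $Z_{t_j}$ consists of the numbers $Pz/(1+X^j)$ for integers $z<X^{r+j}$ whose digit vector satisfies $\Psi_j=\rho_j$.
- The remaining sets contain all of $0,\dots,M-1$.

A *solution* is an arithmetic progression, with any common difference, whose $t$-th term lies in $Z_t$ for all $t$. The progression from $PA$ to $PB$ has the term $P(A+X^jB)/(1+X^j)$ at position $t_j$. Hence the formula is satisfiable exactly when one of the $2^{r'}\nu^{O(1)}$ instances has a solution. Membership in each $Z_t$ is decided in $\nu^{O(1)}$ time.

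*From progressions to an image.* We now measure lengths in pixels, so the permitted error is $N^{1-\alpha}$. Each instance receives a *band* of $P+2$ rows. The bands repeat with period $H=100(P+2)$ between heights $N/4$ and $3N/4$. Let $N$ be the least multiple of $24M(P+1)$ for which the bands fit and $N^\alpha\ge600M(P+1)$. Then

$$N=2^{r'}\nu^{O(1)},\qquad\lambda:=\frac N{6M(P+1)}\ge100N^{1-\al}.$$

Divide the width of the image into $P+1$ equal *zones*, numbered $0,\dots,P$. Give each zone a local coordinate that runs from $-M$ to $2M$, with unit $2\lambda$ pixels. For one instance, let $g_t$ be 0 at the points of $Z_t$ and 1 at all other multiples of $1/2$, and let it be linear in between. Over each pixel, its slope with respect to $x$ is $s/\lambda$ for some $s\in\{-1,0,1\}$.

Number the inner grid lines of the band $0,\dots,P$ from below. In zone $t$, give the pixels just below line $t$ weight $1/10+s/20$, and those just above it weight $1/10-s/20$. Call these pixels *cheap*. All other pixels have weight 1. Finally, turn $[N/2,N/2+1]\times[N/4,3N/4]$ into the target.

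Consider a path through zone $t$ that switches from the lower cheap row to the upper one at local coordinate $\zeta_t$. The integral of its weight with respect to $x$ is one tenth of the zone's width plus $(\lambda/10)(g_t(\zeta_t)-1)$. Summing over the zones gives

$$S_0+\frac\lambda{10}\sum_tg_t(\zeta_t),\qquad\text{where } S_0=\frac{N-\lambda(P+1)}{10}.\tag{1}$$

If the instance has a solution, the corresponding switching points are collinear. The progression, extended by one term at either end, stays within $(-M,2M)$. So the line through these points uses only cheap pixels and the target. Its slope is $O(1/N)$, and hence $\mathrm{OPT}\le S_0+1$ for large $N$.

Now suppose no instance has a solution, and let $L$ be any penetration.

1. If $L$ is vertical or its slope is at least 4 in absolute value, it crosses all rows and costs at least $N/2$.
2. Otherwise $L$ has length at least $N/2$ in the image and at most 5 in $T$. If its vertical extent in the image is at least $H/2$, then at most 5% of its length lies in bands. It then costs at least $N/3$.
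3. Otherwise $L$ crosses all zones and meets at most one band. If it meets none, or has nonpositive slope, it meets cheap pixels in at most three zones. It then costs at least $N/3$.
4. In the remaining case, let $\zeta_t$ be the local coordinate at which $L$ crosses grid line $t$, clipped to $[-M,2M]$. The cost is at least (1) minus 1. If every $g_t(\zeta_t)$ were below $1/2$, no coordinate would be clipped, and each would be at distance less than $1/4$ from an integer of $Z_t$. These integers would have second differences of absolute value less than 1, and so would form a solution.

In all cases $S(L)\ge S_0+\lambda/20-1$. An estimate within $N^{1-\alpha}$ therefore decides the formula.

Each pixel is generated on demand in $\nu^{O(1)}$ time. Moreover,

$$N/\varepsilon^2=N^{1+2\alpha}\le2^{r'+2(m+1)r}\nu^{O(1)}\le2^{(1+1/m)\nu}\nu^{O(1)}.$$

An algorithm violating (a) would thus solve $k$-SAT in $2^{(1-\delta/2)\nu}\nu^{O(1)}$ time for every $k$.

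*Adding noise.* Return to the unit square, and use the images just constructed as the means $\mu_p$. The noise on a fixed line is Gaussian with deviation $O(\sigma/\sqrt N)$. Dividing the edges as in Lemma 5 groups the lines into $N^{O(1)}$ classes. Within a class, the vector of lengths in the pixels varies by at most $N^{-2}$ in the $\ell_1$ norm. By a union bound, with high probability the noise changes every cost by $O(\sigma\sqrt{(\log N)/N})$.

An algorithm violating (b) would therefore estimate the noiseless optimum within $N^{-\alpha}$ for every $\alpha<1/2+\beta$. For $\alpha$ close to $1/2+\beta$, its running time is $O(N^{(1+2\alpha)(1-\delta/2)})$. This contradicts the reduction above. ∎
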